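# A Logarithmic Approximation for Preventing Voltage Collapse in Lossless Meshed Networks with Prescribed Active Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—After a severe contingency the power flow equations may have no solution. There is then no operating point to linearize, and existing guarantees for selecting reactive power devices do not apply. We study the cheapest set of capacitor banks that restores a solution, within lower voltage limits and generator reactive limits, in every contingency of a given list. The model is the nonlinear reactive power flow on an arbitrary lossless network with prescribed active line flows, nonnegative reactive demands and no overcompensation. We give a randomized algorithm that restores a stable solution, with loads and limits relaxed by a fraction $\epsilon$, at $O(\kappa\log(M\kappa/\epsilon))$ times the optimal cost. Here $M$ is the total size of the contingency networks and $\kappa$ is the largest ratio of an open-circuit voltage to its lower limit. The running time is polynomial in the input size, $\kappa$ and $1/\epsilon$. For bounded $\kappa$ and $\epsilon=1/(20M)$, the ratio is optimal up to a constant unless NP $\subseteq$ BPP. If upper voltage limits are added, or if active flows may reroute, finding any nearly feasible set is NP-hard.**

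***Index Terms*—Voltage collapse, voltage control, approximation algorithms, submodular optimization.**

## I. Introduction

Voltage collapse is the disappearance of the solution of the power flow equations under heavy load or after an outage. A standard countermeasure is to switch capacitor banks in, or reactor banks out. These actions are discrete and costly, and in a meshed network their effects cannot be separated by area.

Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [1] asked for a scalable way to choose such actions with a provable guarantee. They linearized the power flow and showed that a convex voltage penalty is then supermodular on an enlarged ground set. Their local search recovers about a third of the gap between an upper bound on the objective and its minimum. This does not bound the ratio to the optimal cost, and it does not ensure that the nonlinear equations have a solution after switching. Their adaptive variant re-solves the power flow after each action, but no guarantee is proved for it.

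The main obstacle to a nonlinear theory is that voltages are undefined until enough banks have been selected. The loading margin is defined, but it is not submodular. If two identical separate areas each have one bank, neither bank alone changes the margin, while both together do.

This paper gives a guarantee for the nonlinear problem on lossless networks with prescribed active flows, under the assumptions of Section III. The contributions are as follows.

- We give a polynomial-time algorithm that restores a stable solution in all listed contingencies, up to a tolerance $\epsilon$, at $O(\kappa\log(M\kappa/\epsilon))$ times the optimal cost (Theorem 1). The topology and costs are arbitrary, the injections of the banks depend on voltage, and the initial system need not have a solution.
- We derive this from a covering theorem for bounded-degree polynomial fixed-point systems with nonnegative coefficients (Theorem 2).
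- We prove that, once a solution exists, convex undervoltage penalties have diminishing returns up to a voltage ratio (Proposition 1). This is a one-sided nonlinear counterpart of the supermodularity in [1].
- We prove a matching logarithmic lower bound for inverse-polynomial tolerance. We also show that no approximation ratio is achievable at small tolerance if upper voltage limits or rerouting of active power are included, unless NP $\subseteq$ BPP (Theorem 3).

Section II discusses earlier work and Section III gives the model. Section IV develops the algorithm, Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendix.

## II. Related Work

Switched capacitors have been planned against contingency lists by sequences of mixed-integer programs [2]. Discrete shunts are also commonly set by rounding a continuous relaxation [3], [4]. These methods perform well in experiments but have no worst-case ratio. Todescato et al. [5] minimize a measure of voltage stress using continuous injections and a linear approximation.

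Guarantees under nonlinear equations are known for restricted topologies. There is an approximation scheme for discrete demands on radial networks [6], and mixed-integer problems on networks of bounded treewidth can be solved to a given tolerance [7]. General AC feasibility is strongly NP-hard [8]. We know of no earlier approximation ratio for restoring solvability on arbitrary meshed networks.

Our model extends the reactive power flow model used to study collapse in [9]. Eliminating angles in favor of line flows follows [10], and monotone iteration toward the high-voltage solution is a known technique [11].

The closest algorithmic work is that of Saha et al. [12], who reduce the spectral radius of a graph to within $1+\epsilon$ of a threshold by hitting closed walks. Their problem is a linear analogue of ours. Their best ratio is proportional to the walk length, which is of order $\epsilon^{-1}\log n$ on $n$ vertices.

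Our algorithm borrows three ideas. Discarding large monomials after each operation comes from Razborov's method of approximations [13]. Reweighting the elements of a set that the optimum must hit comes from Brönnimann and Goodrich [14]. Setting aside variables of large fractional value comes from Carr et al. [15].

## III. System Model and Preliminaries

### A. Power System Model

A connected network has load buses and at least one generator bus. Generator voltages are fixed. Each line $e=\{i,k\}$ is lossless, has susceptance $b_e>0$, and carries a prescribed active flow of magnitude $p_e=b_eV_iV_k\sin\theta_e$ with $\theta_e\in[0,\pi/2]$. The reactive power that bus $i$ sends into the network is

$$Q_i(V)=\sum_{e=\{i,k\}}\big[b_eV_i(V_i-V_k)+\ell_e(V)\big],\qquad \ell_e(V)=b_eV_iV_k-\sqrt{b_e^2V_i^2V_k^2-p_e^2}.$$

Load bus $i$ has reactive demand $d_i\ge0$ and a fixed shunt of either sign. There is a set $\Omega$ of $n$ switchable banks. Bank $j$ costs $c_j>0$ and, when switched in, injects $C_jV_{i(j)}^2$ at load bus $i(j)$, where $C_j\ge 0$. Switching out a reactor has the same form.

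Let $B$ be the load-bus block of the susceptance Laplacian minus the fixed shunts. Let $C_S$ be the diagonal matrix of susceptances added by $S\subseteq\Omega$. Let $s_i=\sum_g b_{ig}V_g$, summed over generators adjacent to $i$. Dividing the reactive balance at each load bus by its voltage gives

$$(B-C_S)V+N(V)=s,\qquad N_i(V)=\frac{d_i+\sum_{e\ni i}\ell_e(V)}{V_i}.\tag{1}$$

A *solution for $S$* is a solution of (1) in $\mathcal D=\{V>0: b_eV_iV_k\ge p_e\text{ for all }e\}$. It is *stable* if every $\theta_e<\pi/2$ and the Jacobian $B-C_S+\nabla N(V)$ has an entrywise nonnegative inverse. In that case, injecting reactive power lowers no voltage.

For $p=0$, (1) is the model of [9]. On a radial lossless network it is the exact AC model. On a meshed network it retains the reactive losses caused by active flows, but neglects the rerouting of those flows as voltages change.

Each load bus has a limit $V_i^{\min}>0$, and each generator may have a limit $Q_g^{\max}$. We make two assumptions.

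**(A1)** The banks do not overcompensate the network: $B-C_\Omega$ is positive definite.

**(A2)** With $d=0$, $p=0$ and no bank switched in, every generator is strictly below its limit.

By (A1) and standard properties of M-matrices, $G_A=(B-C_A)^{-1}$ is entrywise nonnegative and increases with $A$. Let $W=G_\Omega s>0$ be the open-circuit voltages with all banks in, and put $W_g=V_g$ at generators. For every $A$,

$$W=G_As+G_AC_{\Omega\setminus A}W.\tag{2}$$

The *reserve* of generator $g$ is $r_g=Q_g^{\max}-\sum_{e=\{g,k\}}b_eV_g(V_g-W_k)$. It is positive by (A2).

### B. Background on Monotone Power Flow

Vector inequalities, quotients and minima are entrywise. Let

$$\sigma_e(V)=\frac{p_e}{2b_eV_iV_k},\qquad \gamma(t)=\frac{2}{1+\sqrt{1-4t}}=1+t+2t^2+5t^3+\cdots.$$

Then $\ell_e=p_e\sigma_e\gamma(\sigma_e^2)$. Hence each $N_i$ is a series in the reciprocal voltages with nonnegative coefficients, and is nonincreasing and convex on $\mathcal D$.

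The number $\gamma(t)$ is the smaller root of $\mu=1+t\mu^2$. If $\mu\ge1+t\mu^2$ for some $\mu>0$, then $t\le1/4$ and $\gamma(t)\le\mu$. A strict inequality forces $t<1/4$.

**Lemma 1.** *Let $A\subseteq S$ and $\Psi(V)=G_A[s+C_{S\setminus A}V-N(V)]$. The solutions for $S$ are the fixed points of $\Psi$, and each is at most $W$. If $V'\in\mathcal D$ satisfies $V'\le W$ and $V'\le\Psi(V')$, then there is a greatest solution $V(S)$, and $V(S)\ge\Psi(V')$. If also $V'<\Psi(V')$ in every entry and all $\sigma_e(V')<1/2$, then $V(S)$ is stable.*

## IV. Collapse Prevention Framework

### A. Problem Formulation

An instance is a list of *scenarios*, such as a base case and its contingencies. Each is a network as above with rational data, and all share the banks $\Omega$. Let $M$ be the total number of buses and lines in all scenarios. Let $\kappa\ge1$ be the least number such that $W_i\le\kappa V_i^{\min}$ at every load bus of every scenario. For example, open-circuit voltages of 1.2 p.u. and limits of 0.9 p.u. give $\kappa=4/3$.

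**Definition 1.** *A set $S\subseteq\Omega$ is* feasible *if every scenario has a solution for $S$ with $V\ge V^{\min}$ and $Q_g\le Q_g^{\max}$. It is* $\epsilon$-feasible *if every scenario, with $d$ and $p$ multiplied by $1-\epsilon$, has a stable solution for $S$ with $V\ge(1-\epsilon)V^{\min}$ and $Q_g\le Q_g^{\max}+\epsilon r_g$.*

Let OPT be the least cost $c(S)=\sum_{j\in S}c_j$ of a feasible set. Our main result is the following.

**Theorem 1.** *Suppose that every scenario satisfies (A1) and (A2) and that a feasible set exists. Let $0<\epsilon\le1/2$. There is a randomized algorithm, with running time polynomial in the input size, $\kappa$ and $1/\epsilon$, that returns an $\epsilon$-feasible set or reports failure. With probability at least $5/8$ it returns a set $S$ with*

$$c(S)=O\big(\kappa\log(M\kappa/\epsilon)\big)\cdot\mathrm{OPT}.$$

Because every returned set is $\epsilon$-feasible, repetition makes the failure probability exponentially small. The tolerance and the number of contingencies enter the ratio only through the logarithm.

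### B. Positive Polynomial Approach

We rewrite (1) as a polynomial fixed-point system with nonnegative coefficients. Fix a set $A$ of banks that are treated as installed. Every other bank has a variable $\xi_j\in[0,1]$, the fraction of its open-circuit current that is missing.

Each load bus has a variable $Y_i$, which stands for $W_i/V_i$. Each line has a variable $Y_e$, which stands for $\gamma(\sigma_e^2)$. Put $Y_g=1$ at generators, and let $\mathbf e_i$ be the $i$th unit vector. Define

$$L_e=p_e\,\sigma_e(W/Y)\,Y_e,$$

$$U=G_A\Big[\sum_{j\notin A}C_jW_{i(j)}\xi_j\,\mathbf e_{i(j)}+\sum_i\frac{Y_i}{W_i}\Big(d_i+\sum_{e\ni i}L_e\Big)\mathbf e_i\Big],$$

with $U_g=0$. The vector $U$ stands for the drop $W-V$. The bus and line components of the system are

$$F_i=1+Y_iU_i/W_i,\qquad F_e=1+\sigma_e(W/Y)^2\,Y_e^2.\tag{3}$$

The limits are represented by

$$H_i=Y_iV_i^{\min}/W_i,\qquad H_g=\frac1{r_g}\sum_{e=\{g,k\}}(b_eV_gU_k+L_e).$$

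For each of these polynomials $H$, add one more variable $Z$ to $Y$, with component $Z\cdot H$.

Stacking all scenarios gives a map $F^A(Y,\xi)$ with $m\le2M$ components. Each is a polynomial of degree at most 6 with nonnegative coefficients.

We evaluate this map at two kinds of points. For $T\subseteq\Omega$ and a parameter $\beta\in(0,1]$, let

$$\xi^T_j=1-\mathbf 1[j\in T],\qquad \zeta^T_j=1-\beta\,\mathbf 1[j\in T]\qquad(j\notin A).$$

The first point overestimates the effect of the banks in $T\setminus A$. The second underestimates it whenever $V\ge\beta W$. The next two lemmas make this precise.

**Lemma 2.** *Let $V$ be a solution for $T$ in each scenario. Put $Y_i=W_i/V_i$, $Y_e=\gamma(\sigma_e(V)^2)$ and every $Z=1$. For every $A$, we have $U(Y,\xi^T)\le W-V$, and the components (3) at $(Y,\xi^T)$ are at most the corresponding entries of $Y$.*

*If $V$ also meets the limits, then $F^A(Y,\xi^T)\le Y$ and $Y\in[1,\rho]^m$, where $\rho=\kappa+2$. In that case the coefficients of each component of $F^A$ sum to at most $\rho$.*

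**Lemma 3.** *Let $0<\epsilon\le1/2$, $\beta=1/(2\kappa)$ and $\eta=\epsilon/(7\kappa)$. If $R\subseteq\Omega\setminus A$ and $Y>0$ satisfy $F^A(Y,\zeta^R)\le(1+\eta)Y$, then $A\cup R$ is $\epsilon$-feasible.*

The remaining task no longer involves power flow.

**Theorem 2.** *Fix a degree $D$, and let $\rho\ge1$ and $\beta,\eta\in(0,1]$. Suppose that for each $A\subseteq\Omega$ we can compute in polynomial time a map $F^A(Y,\xi)$, where $Y\in\mathbb R^m$ and $\xi\in\mathbb R^{\Omega\setminus A}$. Suppose that its $m$ components are polynomials of degree at most $D$, each with nonnegative rational coefficients summing to at most $\rho$. Let $T$ be an unknown set such that, for every $A$, some $Y^*\in[1,\rho]^m$ satisfies $F^A(Y^*,\xi^T)\le Y^*$.*

*There is a randomized algorithm, polynomial in the input size, $\rho$ and $1/\eta$, that with probability at least $5/8$ finds $A$, $R\subseteq\Omega\setminus A$ and $Y>0$ with*

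$$F^A(Y,\zeta^R)\le(1+\eta)Y,\qquad c(A\cup R)=O\big(\beta^{-1}\log(2m\rho/\eta)\big)\,c(T).\tag{4}$$

Theorem 1 follows by taking $T$ optimal and using the parameters of Lemmas 2 and 3. The first inequality in (4) is checked exactly before any set is returned.

### C. Selection Algorithm

The algorithm runs the iteration $Y\leftarrow F^A(Y,\xi)$ symbolically in $\xi$. It stores each iterate as a *form*

$$q(\xi)=\sum_{P\subseteq\Omega\setminus A}w_P\,\xi_P,\qquad \xi_P=\prod_{j\in P}\xi_j,\qquad w_P\ge0.$$

The *mass* of a form is $|q|=\sum_Pw_P$. A polynomial is *reduced* to a form by replacing each positive power of $\xi_j$ with $\xi_j$. Reduction preserves values at 0/1 points and does not lower them on the unit cube.

The algorithm also keeps weights $x_j>0$ on the banks. A term is *light* if $x(P)=\sum_{j\in P}x_j\le1/4$, and *heavy* otherwise.

Heavy terms are discarded, since a random selection guided by $x$ makes them negligible. If the light terms have large mass, the optimal set must meet at least half of that mass, and we move weight toward the banks involved. If they have small mass, a small random sample represents them accurately. Thus the iteration stays bounded even when the uncorrected system has no solution.

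The parameters are

$$\alpha=\eta/4,\qquad \nu=\lceil6m\rho/\alpha\rceil+1,\qquad \nu'=\lfloor11n\ln n\rfloor+1,\qquad \Lambda=\rho(3\rho)^D,$$

$$K=\Big\lceil\frac4\beta\ln\frac{32\nu m\Lambda}{\alpha}\Big\rceil,\qquad \frac1\delta=\Big\lceil\frac{64\rho}{\alpha^2}\ln\big(2^{n+5}\nu\nu'm\big)\Big\rceil.$$

**Algorithm 1** Selecting banks, given a cost estimate $\Gamma>0$.

1. Set $x_j=\Gamma/(nc_j)$ for all $j$. Perform at most $\nu'$ rounds of steps 2–4, and report failure if none reaches step 4.
2. Set $A=\{j:x_j\ge1/K\text{ or }c_j\le\Gamma/n\}$ and $\phi^0=0$.
3. For $t=0,\dots,\nu-1$ and $i=1,\dots,m$:
   - (a) Reduce $F_i^A(\phi^t(\xi),\xi)$ to a form, and split it as $q^{\rm light}+q^{\rm heavy}$.
   - (b) If $|q^{\rm light}|>2\rho$, let $a_j$ be the fraction of its mass on sets containing $j$. Update
   $$x_j\leftarrow x_j\,\frac{1+\Gamma a_j/(nc_j)}{1+a^{\mathsf T}x/n}\qquad(j\in\Omega),$$
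   and start the next round.
   - (c) Otherwise draw $\lfloor|q^{\rm light}|/\delta\rfloor$ light sets $P$ independently, with probabilities proportional to $w_P$. Let $\hat q$ be the sum of the terms $\delta\xi_P$ drawn. Set $\phi_i^{t+1}=(1-2\alpha)\hat q+\alpha$.
4. Put each $j\notin A$ into $R$ independently with probability $Kx_j$. For $1\le t\le\nu$, let $z^t=\min_{t\le t'\le\nu}\phi^{t'}(\zeta^R)$. If some $z^t$ satisfies $F^A(z^t,\zeta^R)\le(1+\eta)z^t$, return $(A,R,z^t)$. Otherwise report failure.

We run Algorithm 1 with $\Gamma=2^lc_j$ for all $j\in\Omega$ and $0\le l\le\lceil\log_2n\rceil$, and once with $\Gamma=\min_jc_j/(9K+9)$. We keep the cheapest output.

### D. Adaptive Selection and Coupled Flows

Once a solution exists, further banks can be chosen greedily by re-solving (1), in the spirit of the adaptive algorithm of [1]. For one scenario and a convex nonincreasing $h:\mathbb R\to\mathbb R$, let $f(S)=\sum_ih(V_i(S))$.

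**Proposition 1.** *Assume (A1). Suppose $V(S)$ exists and $V(S)\ge\beta W$ for some $\beta\in(0,1]$. Then for every $T\subseteq\Omega\setminus S$, the solution $V(S\cup T)$ exists and is at least $V(S)$, and*

$$f(S)-f(S\cup T)\le\frac1\beta\sum_{j\in T}\big[f(S)-f(S\cup\{j\})\big].$$

This is a bound on the submodularity ratio in the sense of [16]. Suppose we repeatedly add the bank with the largest decrease of $f$ per unit cost. While the excess of $f$ over $f(S\cup T)$ is positive, adding bank $j$ multiplies that excess by at most $\exp(-\beta c_j/c(T))$.

The output of Theorem 1 also remains valid for the fully coupled equations when the $p_e$ are upper bounds on the true flows.

**Corollary 1.** *Let $S$ be $\epsilon$-feasible, and fix a scenario and its active injections. Suppose that for $(1-\epsilon)V^{\min}\le V\le W$ the lossless active power equations have a solution $\theta(V)$, continuous in $V$, with angle differences at most $\pi/2$ and line flows at most $(1-\epsilon)p_e$ in magnitude. Then the coupled AC equations with banks $S$ and demands $(1-\epsilon)d$ have a solution within the relaxed limits of Definition 1.*

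The cost is still compared with the optimum for the flows $p_e$.

## V. Limits of Approximation

The next theorem shows that the logarithm in Theorem 1 is necessary, and explains two restrictions of the model.

**Theorem 3.** *The following hold for a single scenario, unit costs and no generator limits.*

*(a) There is a constant $c_0>0$ such that, unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm finds a $1/(20M)$-feasible set of cost at most $c_0\ln M\cdot\mathrm{OPT}$ with probability at least $5/8$. This holds even when $p=0$ and $\kappa=2.2$.*

*(b) If upper voltage limits are added, it is NP-hard to distinguish instances that have a feasible set from those in which no set meets the limits relaxed by 1%.*

*(c) Suppose instead that the line flows are determined by the coupled lossless AC equations, with fixed active injections and a slack bus. For an absolute constant $\epsilon_0>0$, it is NP-hard to distinguish instances that have a feasible set from those that have none after the injections and lower limits are multiplied by $1-\epsilon_0$.*

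For the parameters in (a), Theorem 1 gives the ratio $O(\log M)$. The hard instances in (a) involve collapse itself: a set that is not feasible admits no solution at all.

## VI. Conclusion

For lossless networks with prescribed active flows, under (A1) and (A2), the cost of preventing voltage collapse can be approximated within a logarithmic factor when $\kappa$ is bounded and the tolerance is inverse-polynomial. The result holds for every topology and contingency list, and the logarithm cannot be removed. The structure behind it is that voltage drops are power series with nonnegative coefficients in the missing reactive support.

The running time is a polynomial of high degree, and we make no claim about practical speed. Generator limits are treated as constraints, so switching from voltage control to constant reactive output is not covered. That extension and the case of lossy lines remain open.

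## Appendix

*Proof of Lemma 1.* Multiplying by $B-C_A$ shows that $V=\Psi(V)$ is equivalent to (1). Every solution satisfies $V=G_S(s-N(V))\le G_Ss\le W$.

The map $\Psi$ is continuous, nondecreasing and concave on the convex, upward closed set $\mathcal D$. By (2), $\Psi(W)\le W$. Its iterates from $W$ therefore decrease. By induction they stay above $\Psi(V')\ge V'$ and above every solution. Their limit is the greatest solution $V=V(S)$.

Under the strict hypotheses, put $z=V-V'>0$ and $\Pi=\nabla\Psi(V)\ge0$. Concavity gives $\Psi(V')\le V-\Pi z$, so $\Pi z\le V-\Psi(V')<z$. Hence $\Pi$ has spectral radius below 1. The Jacobian equals $G_A^{-1}(I-\Pi)$, and its inverse is $\sum_{l\ge0}\Pi^lG_A\ge0$. □

*Proof of Lemma 2.* With this choice of $Y$ we have $L_e=\ell_e(V)$ and $F_e=Y_e$. By (1), (2) and $0<V\le W$,

$$(B-C_A)(W-V)=C_{\Omega\setminus A}W-C_{T\setminus A}V+C_{A\setminus T}V+N(V)\ge C_{\Omega\setminus(A\cup T)}W+N(V).$$

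Multiplying by $G_A$ gives $W-V\ge U(Y,\xi^T)$. Therefore $F_i\le1+Y_i(1-1/Y_i)=Y_i$.

Now suppose the limits hold. Then $1\le Y_i\le\kappa$, $1\le Y_e\le2$ and $H_i\le1$. Also

$$r_gH_g\le\sum_{e=\{g,k\}}\big[b_eV_g(W_k-V_k)+\ell_e(V)\big]=Q_g(V)-Q_g^{\max}+r_g\le r_g.$$

This proves $F^A(Y,\xi^T)\le Y$.

The coefficient sum of a component is its value at $(\mathbf1,\mathbf1)$. At $(\mathbf1,\xi^T)$ each component is at most $\max(\kappa,2)\le\kappa+1$, by monotonicity in $Y$. Replacing $\xi^T$ by $\mathbf1$ increases $U$ by at most

$$G_AC_{\Omega\setminus A}W=W-G_As\le W-G_\emptyset s.$$

This raises $F_i$ by at most 1. By (A2), it also raises $H_g$ by at most 1. The other components do not involve $\xi$. □

*Proof of Lemma 3.* Fix a scenario and evaluate all polynomials at $(Y,\zeta^R)$. Put $\tilde V=W/Y$, $\tau=1-\epsilon$ and $\lambda=1-3\kappa\eta$. Then

$$\tau(1+\eta)<1-6\kappa\eta<\lambda^2<\lambda.\tag{5}$$

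Dividing by the variables $Z$ shows that every $H\le1+\eta$. Thus $\tilde V\ge V^{\min}/(1+\eta)$, and so $W\le2\kappa\tilde V$. Since $F_i\ge1$, we also have $\tilde V\le(1+\eta)W$. Multiplying $F_i\le(1+\eta)Y_i$ by $W_i/Y_i$ gives

$$W-U\ge\tilde V-\eta W\ge(1-2\kappa\eta)\tilde V.\tag{6}$$

Let $V'=\lambda\tilde V$ at load buses, leaving generator voltages unchanged. Then $V'\le W$, and (5) gives $V'\ge\tau V^{\min}\ge\beta W$.

Let $\sigma',\ell',N',\Psi'$ refer to the data $\tau d,\tau p$ and the set $S=A\cup R$. By (5),

$$\sigma'_e(V')\le\tau\lambda^{-2}\sigma_e(\tilde V)\le\sigma_e(\tilde V)/(1+\eta),$$

and the last inequality is strict if $p_e>0$. For $\mu=(1+\eta)Y_e$, the line component gives $\mu\ge1+\sigma_e'(V')^2\mu^2$, again strictly if $p_e>0$. Hence $\sigma_e'(V')<1/2$ and $\gamma(\sigma_e'(V')^2)\le\mu$. It follows that $\ell_e'(V')\le\tau L_e$. Since $\tau<\lambda$,

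$$N_i'(V')\le\frac{Y_i}{W_i}\Big(d_i+\sum_{e\ni i}L_e\Big).$$

Using (2), then $V'\ge\beta W$, and then (6), we obtain

$$\Psi'(V')=W-G_A\big[C_{\Omega\setminus A}W-C_RV'+N'(V')\big]\ge W-U>V'.$$

Lemma 1 yields a stable solution $V\ge W-U>V'\ge\tau V^{\min}$. At this solution $W-V\le U$ and $\ell_e'(V)\le L_e$. Therefore $Q_g-Q_g^{\max}+r_g\le r_gH_g\le(1+\eta)r_g$, as required. □

*Proof of Theorem 2.* We show that whenever $\Gamma\ge c(T)$, Algorithm 1 returns a set of cost at most $8(K+1)\Gamma$ with probability at least $5/8$.

This suffices. If $T\ne\emptyset$, one of the estimates lies in $[c(T),2c(T)]$. If $T=\emptyset$, the last estimate makes the cost bound smaller than every $c_j$, so the returned set is empty. Finally, $K=O(\beta^{-1}\log(2m\rho/\eta))$.

*Step 1: Size.* The update in step 3(b) preserves $c^{\mathsf T}x=\Gamma$. Every $\phi_i^t$ has mass at most $3\rho$ and at most $2\rho/\delta+1$ terms. Its coefficients are integer multiples of $(1-2\alpha)\delta$, with $\alpha$ added to the constant term.

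Each form in step 3(a) therefore has mass at most $\Lambda$ and can be expanded in polynomial time, since $D$ is fixed. Up to a common normalization, each $x_j$ is its initial value times at most $\nu'$ rationals of polynomial length. The algorithm thus runs in polynomial time.

*Step 2: Sampling is accurate.* Condition on the history before one execution of step 3(c), and fix $\xi$ in the unit cube. Then $\hat q(\xi)$ is a sum of at most $2\rho/\delta$ independent variables in $[0,\delta]$. Its mean is within $\delta\le\alpha/8$ of $q^{\rm light}(\xi)$. Hoeffding's inequality gives

$$\Pr\big[\,|\hat q(\xi)-q^{\rm light}(\xi)|>\alpha/4\,\big]\le2\exp\big(-\alpha^2/(64\rho\delta)\big).$$

There are at most $\nu\nu'm$ executions, and at most $2^{n+1}$ points of the form $\xi^S$ or $\zeta^S$. By a union bound, with probability at least $7/8$,

$$|\hat q-q^{\rm light}|\le\alpha/4\quad\text{at all these points, in all executions.}\tag{7}$$

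*Step 3: Each update favors $T$.* Assume (7). Fix a round, and let $Y^*$ be the vector given by the hypothesis for its set $A$. We claim that $\phi^t(\xi^T)\le Y^*$ for all $t$ reached.

This holds for $t=0$. If it holds for $t$, then, since $\xi^T$ is a 0/1 point,

$$q^{\rm light}(\xi^T)\le F_i^A(\phi^t(\xi^T),\xi^T)\le Y_i^*\le\rho.\tag{8}$$

If step 3(c) is executed, then

$$\phi_i^{t+1}(\xi^T)\le(1-2\alpha)(Y_i^*+\alpha/4)+\alpha\le Y_i^*,$$

because $Y_i^*\ge1$. This proves the claim.

Suppose step 3(b) makes an update. The value $q^{\rm light}(\xi^T)$ is the mass of the light sets that miss $T$. By (8), this is less than half of $|q^{\rm light}|$. Also, $a^{\mathsf T}x$ is an average of $x(P)$ over light sets. Hence

$$\sum_{j\in T}a_j\ge\frac12,\qquad a^{\mathsf T}x\le\frac14.\tag{9}$$

*Step 4: Some round finishes.* Consider

$$\Phi=\sum_{j\in T}c_j\ln(c_jx_j/\Gamma).$$

Initially $\Phi\ge-\Gamma\ln n$, and $\Phi\le0$ throughout because $c^{\mathsf T}x=\Gamma$. We have $a_j=0$ on $A$ and $c_j>\Gamma/n$ off $A$, so $\Gamma a_j/(nc_j)\in[0,1]$ for all $j$. On $[0,1]$ we have $z\ln2\le\ln(1+z)\le z$. By (9), each update therefore increases $\Phi$ by at least

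$$\frac{\Gamma\ln2}{2n}-\frac{c(T)}{4n}\ge\frac{\Gamma}{11n}.$$

There are at most $11n\ln n$ updates. So, under (7), one of the $\nu'$ rounds reaches step 4 of the algorithm.

*Step 5: Rounding.* Condition on any history that reaches the drawing of $R$. For a heavy set $P$,

$$\mathbb E[\zeta^R_P]=\prod_{j\in P}(1-\beta Kx_j)\le e^{-\beta K/4}\le\frac{\alpha}{32\nu m\Lambda}.$$

The final round discarded $\nu m$ heavy forms, each of mass at most $\Lambda$. Their values at $\zeta^R$ have expected sum at most $\alpha/32$. By Markov's inequality, with probability at least $7/8$,

$$q^{\rm heavy}(\zeta^R)\le\alpha/4\quad\text{throughout the final round.}\tag{10}$$

The banks with $c_j\le\Gamma/n$ cost at most $\Gamma$ in total. Every other bank belongs to $A\cup R$ with probability at most $Kx_j$. Hence $\mathbb E[c(A\cup R)]\le(K+1)\Gamma$, and $c(A\cup R)\le8(K+1)\Gamma$ with probability at least $7/8$. This bound, (7) and (10) hold together with probability at least $5/8$.

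*Step 6: The certificate.* Assume (7) and (10). Write $y^t=\phi^t(\zeta^R)$ and $F(y)=F^A(y,\zeta^R)$. Reduction does not lower values, so in step $(t,i)$ we have $\hat q(\zeta^R)\ge F_i(y^t)-\alpha/2$. Thus

$$y^{t+1}\ge(1-2\alpha)F(y^t)+\tfrac\alpha2\mathbf1.$$

The vectors $z^t$ satisfy $\alpha\mathbf1\le z^1\le\dots\le z^\nu\le3\rho\mathbf1$. Since $F$ is nondecreasing and $y^{t'}\ge z^t$ for $t'\ge t$,

$$z^{t+1}\ge(1-2\alpha)F(z^t)+\tfrac\alpha2\mathbf1\qquad(1\le t<\nu).$$

The sum of the entries of $z^t$ rises by at most $3m\rho$ over $\nu-1\ge6m\rho/\alpha$ steps. Some step therefore has $z^{t+1}\le z^t+\frac\alpha2\mathbf1$. For this $t$,

$$F(z^t)\le z^t/(1-2\alpha)\le(1+\eta)z^t,$$

so the algorithm returns a certificate. □

*Proof of Proposition 1.* Take $A=S$ and keep only the components (3). Iterate $Y\leftarrow F^S(Y,\xi)$ from zero. The iterates increase and are polynomials in $\xi$ with nonnegative coefficients. By Lemma 2, applied to $V(S)$, they are bounded on the unit cube. They converge to a fixed point $Y(\xi)$, and $u(\xi)=U(Y(\xi),\xi)$ satisfies $u(\xi)\le W-V(S)$.

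As a limit of polynomials with nonnegative coefficients, each $u_i$ is nondecreasing, supermodular and convex in each coordinate. Composition with a convex nondecreasing function preserves these properties. So they hold for

$$g(\xi)=\sum_ih(W_i-u_i(\xi)).$$

Let $R\subseteq\Omega\setminus S$ and $V'=W/Y(\zeta^R)$. The bus equations give $V'=W-u(\zeta^R)\ge V(S)\ge\beta W$. The line equations give $L_e\ge\ell_e(V')$. Hence $V'\le\Psi(V')$ for the set $S\cup R$. Lemma 1, followed by Lemma 2, gives

$$V(S)\le W-u(\zeta^R)\le V(S\cup R)\le W-u(\xi^R).$$

Thus $g(\xi^R)\le f(S\cup R)\le g(\zeta^R)$, and in particular $g(\mathbf1)=f(S)$. Supermodularity and then coordinatewise convexity yield

$$f(S)-f(S\cup T)\le\sum_{j\in T}\big[g(\mathbf1)-g(\xi^{\{j\}})\big]\le\frac1\beta\sum_{j\in T}\big[g(\mathbf1)-g(\zeta^{\{j\}})\big].$$

Each bracket on the right is at most $f(S)-f(S\cup\{j\})$. □

*Proof of Corollary 1.* Let $V'$ be the solution from Definition 1, and let $N'$ use the data $(1-\epsilon)d,(1-\epsilon)p$. Let $\tilde N(V)$ use the same demands and the actual flows at $(V,\theta(V))$. On the box $[V',W]$ we have $0\le\tilde N(V)\le N'(V')$. The continuous map $V\mapsto G_S(s-\tilde N(V))$ therefore sends this box into itself.

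Brouwer's theorem gives a fixed point, which solves the coupled equations. Its voltages are at least $V'$ and its active flows are at most $(1-\epsilon)p$. Its generator outputs are therefore at most those at $V'$. □

*Proof of Theorem 3.* (a) Take a set cover instance with $n$ sets and $n'$ elements, and let $\omega=1/(20n)$. Build the following network.

- There is one generator, with voltage 1.
- Each set has an unloaded bus with a bank of susceptance $1/11$ and a line of susceptance 1 to the generator.
- Each element has a bus joined to the buses of the sets containing it, by equal lines of total susceptance $\omega/n'$. Its demand is $(\omega/n')(1+\omega)^2/4$.

All lower limits are $1/2$. At a set bus, the lines to elements have total susceptance at most $\omega$.

The vector $1.1\cdot\mathbf1$ solves $(B-C_\Omega)W=s$, and $s$ is nonzero on each connected component of load buses. So (A1) holds and $\kappa=2.2$. Let $\bar V_i$ be the average voltage of the neighbors of element $i$. With demands multiplied by $\tau$, the equation at that bus is

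$$V_i(\bar V_i-V_i)=\tau(1+\omega)^2/4.\tag{11}$$

Suppose $S$ is a cover. Let $V'$ equal $(1+\omega)/2$ at elements, $1.1-\omega$ at chosen sets and $1-\omega$ at other sets. Consider the residual $(B-C_S)V'+N(V')-s$.

- At a set bus, it is at most $-10\omega/11+0.6\,\omega<0$.
- At an element bus, it equals $(\omega/n')(1+\omega-\bar V_i')$. This is nonpositive because $\bar V_i'\ge1-\omega+1/(10n)=1+\omega$.

Lemma 1 with $A=S$ shows that $S$ is feasible.

Suppose $S$ misses element $i$. In any solution all voltages are at most 1.1, so each unchosen set bus has voltage at most $1+\omega/10$. Equation (11) requires $\bar V_i^2\ge\tau(1+\omega)^2$. This fails for $\tau\ge1-\omega$, because

$$(1+\omega/10)^2<(1-\omega)(1+\omega)^2.$$

Since $1/(20M)\le\omega$, every $1/(20M)$-feasible set is a cover. Set cover is NP-hard to approximate within $\frac12\ln n'$ on instances of size polynomial in $n'$ [17]. This proves (a).

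(b) We reduce from positive 1-in-3 SAT, which is NP-complete [18]. Use the network of (a), with variables as sets, clauses as elements, no demands and $\omega=1/100$. All voltages lie in $[1,1.1]$. A variable bus is within $0.11\omega$ of 1.1 if its bank is in, and of 1 otherwise. A clause with $t$ banks in therefore has voltage within $0.0011$ of $1+t/30$. The limits $[1.03,1.04]$ at clause buses hold exactly when $t=1$, with or without a 1% relaxation. Give the variable buses the limits $[0.9,1.2]$, which always hold.

(c) We again reduce from positive 1-in-3 SAT. The slack bus has phasor 1, and all generators have voltage magnitude 1.

For each variable $j$, create a generator that injects active power $P_j=1/4$. Join it to the slack bus by two unit-susceptance lines in series. The middle bus is unloaded, has a bank of susceptance $1/5$, and has lower limit 0.85. Add one more such branch, indexed by $*$, with no bank and with $P_*=2/5$.

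For each clause, create two unloaded test buses. Join each to the three generators of the clause by lines of susceptance $\omega'$, and to a reference bus by a line of susceptance $3\omega'$. The reference is the slack bus for the first test bus and generator $*$ for the second. Choose $\omega'$ so that the test lines at each generator have total susceptance at most a small constant $\omega$.

Let $z_j\in\{0,1\}$ be the state of bank $j$, with $z_*=0$, and let $\theta_j\in(-\pi,\pi]$ be the generator angle. An unloaded bus with nonzero voltage draws no load current. So the middle bus has phasor $(1+e^{\mathrm i\theta_j})/(2-z_j/5)$. A test bus with reference angle $\varphi$ has phasor

$$\tfrac12e^{\mathrm i\varphi}+\tfrac16\sum_{j\in\text{clause}}e^{\mathrm i\theta_j}.\tag{12}$$

With injections multiplied by $\tau$, the remaining equations are

$$\sin\theta_j=(2-z_j/5)\big(\tau P_j-t_j(\theta)\big).$$

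Here $t_j$ is the active flow into the test lines. It is continuous and satisfies $|t_j|\le\omega$.

For small $\omega$ and $1-\tau$, Brouwer's theorem gives a solution with all angles in $[0,\pi/2]$, for every $z$. Conversely, $|\theta_j|\ge\pi/2$ would put the middle bus below 0.79, which violates its relaxed limit. In every solution of interest, the angles are therefore within $O(\omega+1-\tau)$ of the nominal values

$$\arcsin0.5\ \ (z_j=0),\qquad\arcsin0.45\ \ (z_j=1),\qquad\arcsin0.8\ \ (j=*).$$

At these values every middle bus is above 0.89.

The derivative of the squared modulus of (12) with respect to $\theta_j$ has the sign of

$$-3\sin(\theta_j-\varphi)-\sum_{k\in\text{clause}}\sin(\theta_j-\theta_k).$$

When the three angles lie between their nominal values, $|\theta_j-\theta_k|<0.06$ and $0.4<|\theta_j-\varphi|<\pi/2$. The first term therefore determines the sign.

It follows that the nominal voltage of the first test bus strictly increases with the number $t$ of the clause's banks that are in. The nominal voltage of the second strictly decreases with $t$. Give the first a rational lower limit strictly between its values at $t=0$ and $t=1$. Give the second a rational lower limit strictly between its values at $t=1$ and $t=2$.

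These gaps are absolute constants, so $\omega$ and $\epsilon_0$ can be fixed small relative to them. A 1-in-3 assignment then gives a feasible set, and any set meeting the relaxed requirements gives a 1-in-3 assignment. □
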